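# Only Pseudo-Telepathy Guarantees a Sum Capacity Gain on Game-Induced Multiple Access Channels

Claude

*Autonomous unpublished manuscript*

**Abstract.** Nam et al. associated a class of discrete memoryless channels with each nonlocal game. They proved that, for a pseudo-telepathy game, quantum or no-signaling cooperation between transmitters increases the sum capacity of every channel in the class. We show that this hypothesis cannot be weakened. Take any game with at least two questions per player, and any two of the classical, quantum and no-signaling resources. The stronger resource beats the weaker on every multiple access channel in the class if and only if its supremal winning probability is one and that of the weaker is not. For interference channels, we prove the same for two-player games with at least two answers per player, and for games having two losing inputs that differ at only one player. The main step is an exact converse for arbitrary block encoders. It yields an open set of multiple access channels on which entanglement gives no sum capacity gain while no-signaling cooperation does. It also shows that whether entangled transmitters increase the sum capacity of a given channel is undecidable.

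## I. Introduction

Shared entanglement can help separate transmitters send classical messages through a classical network. Examples built from nonlocal games are known for interference channels (ICs) [2], [4] and for multiple access channels (MACs) [3], [5], [6].

Nam, Park, Yun, Rai, Lee and Bae [1] identified a structure common to several of these examples. In their *$G$-game channels*, each input is a question–answer pair of a game $G$. Winning inputs see parallel weakly symmetric subchannels, and losing inputs produce a larger output entropy. Their theorem states that if $G$ is a quantum or no-signaling pseudo-telepathy game, then that resource increases the sum capacity of *every* $G$-game channel. This raises the question of *which other games carry the same guarantee*. For instance, entanglement raises the winning probability of the CHSH game, so one might expect it to help on every CHSH-game channel.

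To refute such a guarantee, one needs an upper bound for entangled transmitters that equals the classical sum capacity exactly. Earlier bounds do not provide this. The quantum upper bounds of Quek and Shor [2] concern strategies for a single channel use. Those of Seshadri et al. [5] concern assistance that is applied letter by letter and leaves the questions unchanged. The characterization of Pereg, Deppe and Boche [6] covers all encoders but is regularized. The difficulty, noted in [1, Remark 3], is that a block encoder may use entanglement to choose the questions as well as the answers. For this reason, even the separation of quantum from no-signaling cooperation on $G$-game channels was left open there.

We prove the following, assuming throughout that every player has at least two questions.

1. For any two of the three resources, we determine the games whose game MACs all separate them (Theorem 1). This gives the converse of the theorem of [1] and resolves [1, Remark 3]. For ICs, the necessity part needs one of the two conditions stated in the abstract.
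2. For every game whose supremal winning probability with a given resource is below one, we construct a game MAC on which that resource gives no gain at all (Theorem 2). For CHSH, entanglement is useless on a whole neighborhood of this MAC, although no-signaling cooperation helps. We know of no earlier channel proved to behave in this way under transmitter cooperation.
3. A no-signaling box lies outside the closure of the quantum set exactly when it increases the sum capacity of some channel on which entanglement does not (Theorem 3).
4. The set of channels with a quantum advantage, whose characterization is the motivating problem of [1], is undecidable (Theorem 4). Leditzky et al. [3] proved undecidability of attaining the ideal rate with finite-dimensional strategies. Their reduction does not make the advantage vanish on negative instances.

Our proofs borrow two techniques. The first converts a state into a game strategy by Uhlmann's theorem and comes from parallel repetition [7]–[9], whose relevance to these channels was suggested in [3]. The second is the tensorization of the "more capable" order [10]. Theorem 3 is close in spirit to nonlocal computation [11] and information causality [12]. Assistance that also involves the receiver [13], [14] is a different model, which we do not consider.

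Section II fixes the model. Section III gives the construction, the theorems and their proofs. Section IV discusses what remains open.

## II. System Model and Preliminaries

*Notation:* There are $K\ge2$ transmitters, all alphabets are finite, and logarithms are natural. A symbol without a player index denotes the whole $K$-tuple, and the index $-i$ omits player $i$. We write $X(j)$ for the input tuple at channel use $j$ and $X^n$ for a block. The uniform distribution on any set is $u$. The norm $\|\cdot\|$ is total variation distance, or half the trace norm for states. In both cases Pinsker's inequality reads $D\ge2\|\cdot\|^2$.

### A. Communication with transmitter cooperation

A channel $N$ assigns an output distribution, or *row*, $N_x$ on $\mathcal Y=\prod_i\mathcal Y_i$ to each $x\in\mathcal X=\prod_i\mathcal X_i$. It is memoryless and has no feedback. The messages $M_i$ are independent and uniform. In the IC, receiver $i$ decodes $M_i$ from $Y_i^n$. In the MAC, one receiver decodes $M$ from $Y^n$.

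For $r\in\{\mathrm C,\mathrm Q,\mathrm{NS}\}$, let $\mathcal E^r$ be the following set of $K$-party conditional distributions.

- $\mathcal E^{\mathrm C}$ contains those obtained from shared randomness.
- $\mathcal E^{\mathrm Q}$ contains those obtained by local measurements on a state of any finite dimension.
- $\mathcal E^{\mathrm{NS}}$ contains those for which, for each $i$, the joint law of the other parties' outputs does not depend on the input of party $i$.

The last is the standard definition. The one in [1] constrains only single-party marginals, and the two agree for $K=2$.

An $r$-encoder is any $P_{X^n|M}\in\mathcal E^r$, and $\mathcal C_s^r$ is the resulting sum capacity under vanishing average error. By Fano's inequality,
$$\mathcal C_s^r(\text{IC})\le \mathcal C_s^r(\text{MAC})\le\sup\tfrac1n I(M;Y^n),\tag{1}$$
where the supremum is over $n$ and all $r$-encoders. For $r=\mathrm C$, deterministic encoders suffice [1, Lemma 2].

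For any strictly positive distribution $P^*$ on $\mathcal Y$, the Markov chain $M-X^n-Y^n$ gives
$$I(M;Y^n)=\sum_{j=1}^n\mathbb E\,D(N_{X(j)}\|P^*)-\Delta-\Theta,\tag{2}$$
where
$$\Delta:=I(X^n;Y^n|M),\qquad \Theta:=D(P_{Y^n}\|P^{*\otimes n}).$$

### B. Nonlocal games and game channels

A game $G$ has question sets $\mathcal Q_i$, answer sets $\mathcal A_i$ and a winning set $\mathcal W\subseteq\mathcal X$, where $\mathcal X_i=\mathcal Q_i\times\mathcal A_i$. **We always assume $m_i:=|\mathcal Q_i|\ge2$.** The question tuple of an input $x$ is denoted by $q$. Two inputs are *adjacent* if they differ at exactly one player.

An $r$-strategy is an element $P_{A|Q}\in\mathcal E^r$, always played on uniform questions. Let $p_w^r(G)$ be the supremum of the winning probability over $r$-strategies. For $r=\mathrm Q$ it need not be attained [15]. We call $G$ an $r$-pseudo-telepathy game if $p_w^{\mathrm C}(G)<1=p_w^r(G)$.

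**Definition 1** ([1, Def. 3]). A channel $N$ is a *$G$-game channel* if there are subchannels $V_i$ from $\mathcal Q_i$ to $\mathcal Y_i$ such that:

1. $N_x=\prod_iV_i(\cdot|q_i)$ for all $x\in\mathcal W$.
2. Each $V_i$ is weakly symmetric (its rows are permutations of one another and its column sums are equal) and has a unique capacity-achieving input.
3. $H(N_x)>\sum_ih_i$ for all $x\notin\mathcal W$, where $h_i$ is the row entropy of $V_i$.

Put $U:=\sum_i(\log|\mathcal Y_i|-h_i)$. Then $D(N_x\|u)=U$ on $\mathcal W$, and condition 3 says that $D(N_x\|u)<U$ off $\mathcal W$. Hence $\mathcal C_s^r\le U$ by (1) and (2).

For a weakly symmetric channel, an input distribution achieves capacity exactly when its output is uniform. The uniqueness in condition 2 is therefore equivalent to linear independence of the rows of $V_i$.

## III. Main Results

### A. A reference channel

We first build a channel with two ways of reaching the rate $U$. Either all transmitters play perfectly, or transmitter 1 signals alone using two adjacent inputs. The channels in our theorems are small perturbations of this one.

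For $\eta\in[0,1]$ and $q,y\in\mathcal Q$, let
$$\Gamma_q^\eta(y):=\prod_i\Big(\eta\,\delta_{y_i,q_i}+\frac{1-\eta}{m_i}\Big),\qquad \Phi(\eta):=D(\Gamma^\eta_q\|u).$$
The function $\Phi$ does not depend on $q$, and it is smooth with $\Phi'>0$ on $(0,1)$. For $\eta>0$, the $\Gamma_q^\eta$ form a basis of $\mathbb R^{\mathcal Q}$ with average $u$. Fix a rational $\eta>0$ with $\prod_i(1+\eta(m_i-1))<2$, and write $\Gamma_q=\Gamma_q^\eta$. In all our constructions, $U=\Phi(\eta)$.

**Lemma 1.** There is $s\in(0,1)$ such that $(1+s)u-s\Gamma_q$ is a strictly positive distribution with divergence $U$ from $u$.

*Proof.* Write $\Gamma_q=(1+f)u$, where
$$f=\prod_i(1+\eta\chi_i)-1,\qquad \chi_i=m_i\delta_{y_i,q_i}-1.$$
Then $|f|<1$. Under $u$ the $\chi_i$ are independent, and for $k\ge1$,
$$\mathbb E\chi_i^k=\frac{m_i-1}{m_i}\big((m_i-1)^{k-1}+(-1)^k\big)\ge0.$$
Since $f$ is a polynomial in the $\chi_i$ with nonnegative coefficients, all its moments are nonnegative. Moreover, $\mathbb Ef^3\ge6\eta^4\,\mathbb E\chi_1^2\,\mathbb E\chi_2^2>0$. Expanding $(1+z)\log(1+z)$ gives
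$$D((1-f)u\|u)-U=2\sum_{k\ge3\text{ odd}}\frac{\mathbb Ef^k}{k(k-1)}>0.$$
The function $s\mapsto D((1-sf)u\|u)$ is continuous and strictly increasing on $[0,1]$ and vanishes at $0$. It therefore equals $U$ at some $s\in(0,1)$. ∎

Fix adjacent inputs $x^\circ,x^\bullet$ with questions $q^\circ,q^\bullet$, and number the players so that these inputs differ at player 1. Fix also a set $\mathcal P\subseteq\mathcal X\setminus\{x^\circ\}$, which will usually be the winning set. We distinguish **Case A**, where $x^\bullet\notin\mathcal P$, from **Case B**, where $x^\bullet\in\mathcal P$. Let $\mathcal L:=\mathcal X\setminus(\mathcal P\cup\{x^\circ,x^\bullet\})$.

**Definition 2.** The *reference channel* $\bar N$ has output $(Y',Y'')\in\mathcal Q\times\mathcal Q$. Receiver $i$ observes $Y_i'$, and receiver 1 also observes $Y''$. The rows are
$$\bar N_x=\begin{cases}\Gamma_q\times u,&x\in\mathcal P,\\ \tfrac12(\Gamma_q+u)\times u,&x\in\mathcal L,\\ u\times\Gamma_{q^\bullet},&x=x^\bullet\text{ in Case A},\\ (1+s)u-s\bar N_{x^\bullet},&x=x^\circ.\end{cases}$$

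This channel has three properties.

- **(R1)** $D(\bar N_x\|u)=U$ off $\mathcal L$, and $D(\bar N_x\|u)\le U/2$ on $\mathcal L$.
- **(R2)** $\pi\bar N_{x^\circ}+(1-\pi)\bar N_{x^\bullet}=u$, where $\pi:=1/(1+s)>1/2$.
- **(R3)** Inputs with different questions have different rows.

For (R3), note that (R1) separates the rows on $\mathcal L$ from the others. In Case A, the two special rows are distinct and are the only ones with nonuniform $Y''$. In Case B, $\bar N_{x^\circ}$ has at least three nonzero coefficients in terms of the $\Gamma_q\times u$, so it is none of them.

Define the *fallback set* $\mathcal F$ to be $\{x^\circ,x^\bullet\}$ in Case A and $\{x^\circ\}\cup\{x\in\mathcal P:q=q^\bullet\}$ in Case B. Let $p^*:=\pi\delta_{q^\circ}+(1-\pi)\delta_{q^\bullet}$, with first marginal $p_1^*$, and set
$$\sigma_1(q_1):=a\big(p_1^*(q_1^\circ)-\delta_{q_1,q_1^\circ}\big),\qquad \sigma_2(q_2):=1-\delta_{q_2,q_2^\circ},\qquad \sigma:=\sigma_1\sigma_2.$$
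Since $p_1^*(q_1^\circ)>1/2\ge1/m_1$, we can choose $a>0$ so that $\mathbb E_u\sigma=2$. Note that $\mathbb E_{p^*}\sigma_1=0$ and that $\sigma_2$ vanishes on $\mathcal F$.

The next lemma shows that transmitters with independent questions cannot mix the two ways of reaching $U$.

**Lemma 2.** For every $\epsilon>0$ there is $\delta>0$, independent of the answer sets and of $\mathcal P$, with the following property. Suppose that an input law $P_X$ satisfies
$$P_X(\mathcal L)\le\delta,\qquad \|P_X\bar N-u\|\le\delta,\qquad |\mathrm{Cov}(\sigma_1,\sigma_2)|\le\delta.$$
Then either (a) $\mathbb E\sigma_1\le1/4$, or (b) $P_X(\mathcal P)\ge1-\epsilon$ and $\|P_Q-u\|\le\epsilon$.

*Proof.* The statement involves only the joint law of $Q$ and of the line of Definition 2 that applies to $X$. This law lies in a simplex that does not depend on the answer sets or on $\mathcal P$. By compactness, it suffices to show that for $\delta=0$, either $\mathbb E\sigma_1=0$, or $P_X(\mathcal P)=1$ and $P_Q=u$.

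Let $\alpha:=P_X(x^\circ)/\pi$. By (R2), the equation $P_X\bar N=u$ becomes
$$\sum_{x\ne x^\circ}P_X(x)\bar N_x=(1-\alpha)u+\alpha(1-\pi)\bar N_{x^\bullet}.$$
The rows $\Gamma_q\times u$, together with $\bar N_{x^\bullet}$ in Case A, are linearly independent. Comparing coefficients gives, in both cases,
$$P_Q=(1-\alpha)u+\alpha p^*.$$
In Case A it also gives $P_X(x^\bullet)=\alpha(1-\pi)$.

It follows that $\mathbb E\sigma=2(1-\alpha)$, while $\mathbb E\sigma_1\,\mathbb E\sigma_2=2(1-\alpha)^2$. Zero covariance forces $\alpha\in\{0,1\}$. If $\alpha=1$, then $\mathbb E\sigma_1=0$. If $\alpha=0$, then $P_X(\mathcal P)=1$ and $P_Q=u$. ∎

### B. The games that guarantee a gain

**Theorem 1.** Let $G$ be a $K$-party game with at least two questions per player. Let $(r,r')$ be $(\mathrm C,\mathrm Q)$, $(\mathrm C,\mathrm{NS})$ or $(\mathrm Q,\mathrm{NS})$. Then
$$\mathcal C_s^r<\mathcal C_s^{r'}\ \text{ for every $G$-game MAC}\quad\Longleftrightarrow\quad p_w^r(G)<1=p_w^{r'}(G).$$
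For ICs, the implication $\Leftarrow$ holds for all such games. The implication $\Rightarrow$ holds if $G$ has two adjacent losing inputs, or if $K=2$ and each player has at least two answers.

The necessity part rests on the following construction.

**Theorem 2.** Let $G$ have at least two questions per player, and suppose that $p_w^r(G)<1$. Then some $G$-game MAC satisfies
$$\mathcal C_s^r=\mathcal C_s^{\mathrm C}<U.$$
If $G$ has two adjacent losing inputs, the channel can be chosen so that $\mathcal C_s^r=\mathcal C_s^{\mathrm C}$ also holds for the corresponding IC, and for every sufficiently close MAC on the same alphabets.

**Example 1.** In the CHSH game, the inputs $((q_1,a_1),(q_2,a_2))=((0,0),(0,1))$ and $((1,0),(0,1))$ are adjacent and losing. Also, $p_w^{\mathrm C}<p_w^{\mathrm Q}<p_w^{\mathrm{NS}}=1$. Thus some CHSH-game channel satisfies
$$\mathcal C_s^{\mathrm C}=\mathcal C_s^{\mathrm Q}<\mathcal C_s^{\mathrm{NS}}$$
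both as an IC and as a MAC. The classical MAC sum capacity and the rate obtained with a Popescu–Rohrlich box are continuous in the channel. The same relation therefore holds on an open set of MACs.

We prove two converse bounds and then match them with codes.

#### 1) Converse

An *$r$-configuration* describes a single channel use.

- For $r=\mathrm Q$, it is a pure state $\psi$ on $K$ subsystems, with a projective measurement of $X_i$ on subsystem $i$. We let $B_i$ be the union of the other subsystems.
- For $r=\mathrm C$, it is the same with $\psi$ a product state.
- For $r=\mathrm{NS}$, it is a joint law of classical variables $X,B_1,\dots,B_K$ in which $B_i$ determines $X_{-i}$.

We write $\rho_{Q_iB_i}$ for the joint state of the classical variable $Q_i$ and of $B_i$.

Every encoder gives a configuration for each channel use. For $r=\mathrm Q$, purify the shared state and give the purifying system to transmitter 1. Let each transmitter prepare its message in uniform superposition and apply, controlled on the message, the isometry that dilates its measurement. The result is a pure state $\Psi$ in which $M_i$ and $X_i^n$ are registers of subsystem $i$. A deterministic encoder gives a product state. For $r=\mathrm{NS}$, take $B_i=(M_{-i},X_{-i}^n)$. In every case,
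$$I(M_i;B_i)=0,\qquad P_{X_i^n|M}=P_{X_i^n|M_i},\tag{3}$$
and $(M_{-i},X_{-i}^n)$ can be measured from $B_i$.

The quantum part of the next lemma is the argument of [7]–[9].

**Lemma 3.** For every $\xi>0$ there is $\epsilon>0$ with the following property. If an $r$-configuration satisfies $\|\rho_{Q_iB_i}-u\otimes\rho_{B_i}\|\le\epsilon$ for all $i$, then $P_X$ is within $\xi$ of the law produced by some $r$-strategy. For $r\in\{\mathrm C,\mathrm Q\}$, one may take $\epsilon=\xi^2/(2K^2)$.

*Proof.* Let $r=\mathrm Q$. For $k\in\mathcal Q_i$, let $\Pi_{i,k}$ project onto $Q_i=k$, and let $\rho_{i,k}$ be the unnormalized reduced state of $\Pi_{i,k}\psi$ on $B_i$. By Uhlmann's theorem and the Powers–Størmer inequality, there is a unitary $O_{i,k}$ on subsystem $i$ with
$$\big\|\Pi_{i,k}\psi-m_i^{-1/2}O_{i,k}\psi\big\|_2^2\le\mathrm{Tr}\,\big|\rho_{i,k}-\rho_{B_i}/m_i\big|.$$
Define the local isometries
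$$J_i=\sum_k|k\rangle\otimes\Pi_{i,k},\qquad J_i'=m_i^{-1/2}\sum_k|k\rangle\otimes O_{i,k}.$$
Summing over $k$ gives $\|(J_i-J_i')\psi\|_2\le\sqrt{2\epsilon}$. Replacing one isometry at a time, we obtain
$$\|(\otimes_iJ_i)\psi-(\otimes_iJ'_i)\psi\|_2\le K\sqrt{2\epsilon}.$$

Now measure the new registers and the answers. The first vector gives $P_X$. The second gives uniform questions and the strategy in which player $i$, on question $k$, applies $O_{i,k}$ and measures $A_i$. The two laws are within $K\sqrt{2\epsilon}$. If $\psi$ is a product state, this strategy is classical.

For $r=\mathrm{NS}$, the hypothesis remains true with $X_{-i}$ in place of $B_i$. At $\epsilon=0$ it says that each $Q_i$ is uniform and independent of $X_{-i}$. Then $Q$ is uniform and $P_{A|Q}$ is no-signaling. Compactness completes the proof. ∎

**Proposition 1.** If $p_w^r(G)<1$, then every $G$-game channel has $\mathcal C_s^r<U$, both as an IC and as a MAC.

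*Proof.* Otherwise, (1) gives a sequence of $r$-encoders with $I(M;Y^n)/n\to U$. Let $\ell_j:=\Pr(X(j)\notin\mathcal W)$. By (2) with $P^*=u$, we have $\frac1n\sum_j\ell_j\to0$.

Let $Z_i(j)$ be the output of $V_i$ on $Q_i(j)$, coupled so that $Z(j)=Y(j)$ whenever $X(j)$ wins. Fano's inequality gives $H(Y^n|Z^n)/n\to0$, so $I(M;Z^n)/n\ge U-o(1)$. On the other hand, data processing, (3) and strong subadditivity give
$$I(M;Z^n)\le\sum_iI(M_i;Z^nM_{-i})\le\sum_iI(M_i;Z_i^n|B_i)\le\sum_{i,j}\big(H(Z_i(j)|B_i)-h_i\big).$$
We can therefore choose one index $j$ for each encoder so that
$$\ell_j+\sum_i\big(\log|\mathcal Y_i|-H(Z_i(j)|B_i)\big)\to0.$$

For this channel use, Pinsker's inequality gives $\|\rho_{Z_iB_i}-u\otimes\rho_{B_i}\|\to0$. This difference is the image of $\rho_{Q_iB_i}-u\otimes\rho_{B_i}$ under $V_i$. Since the rows of $V_i$ are linearly independent, each block of the latter operator is a fixed linear combination of the blocks of the former. Hence $\|\rho_{Q_iB_i}-u\otimes\rho_{B_i}\|\to0$. Lemma 3 and $\ell_j\to0$ now give $p_w^r(G)=1$, a contradiction. ∎

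Theorem 2 needs a bound with no error term. In particular, it must exclude encoders that leave $\mathcal F$ on an arbitrarily small fraction of the channel uses.

**Proposition 2** (Exact converse). Fix a reference channel, a resource $r$, and numbers $\theta\in(0,1]$ and $L\ge1$. Let $b:\mathcal X\to[-L,L]$ satisfy:

- **(i)** $b=0$ on $\mathcal F$, and $b(x)\le\sigma(q)-1$ off $\mathcal F$.
- **(ii)** Every $r$-strategy with $\Pr(X\in\mathcal P)\ge1-\theta$ has $\mathbb Eb(X)\le-\theta$.

Then there is $\gamma_0>0$ with the following property. Let a channel $N$ and a distribution $P^*$ satisfy
$$\max_x\|N_x-\bar N_x\|<\gamma_0,\qquad \|P^*-u\|<\gamma_0,\qquad N_x=N_{x^\bullet}\ \text{ on }\mathcal F\setminus\{x^\circ\}.$$
Suppose that, for some $C$ and some $0<\gamma<\gamma_0$,
$$D(N_x\|P^*)\le\begin{cases}C+\gamma b(x),&x\notin\mathcal L,\\ C-U/4,&x\in\mathcal L.\end{cases}\tag{4}$$
Then $\mathcal C_s^r(N)\le C$, both as an IC and as a MAC. For $r\in\{\mathrm C,\mathrm Q\}$, the number $\gamma_0$ depends only on the question sets, $\eta$, $q^\circ$, $q^\bullet$, the case, $\theta$ and $L$.

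*Proof.* Let $Z\sim\Gamma_Q^\lambda$ be a noisy copy of the questions, where $\lambda>0$ is small and is fixed in Step 4. Each $Z_i$ is generated locally from $Q_i$. We take $\gamma_0$ small enough that $P^*$ is positive and that rows which differ in $\bar N$ are at distance at least some fixed $g>0$ in $N$.

*Step 1: An inequality for one configuration.* For an $r$-configuration, define
$$t:=\Pr(X\notin\mathcal F),\quad \ell:=\Pr(X\in\mathcal L),\quad d:=D(P_XN\|P^*),\quad \nu:=\lambda^{-2}\sum_iI(Z_i;B_i).$$
We claim that, for small $\gamma_0$, there is a constant $\kappa$ **independent of $\lambda$ and $\gamma$** such that
$$\mathbb Eb(X)+\tfrac\theta2\,t\le\kappa(\ell+d+\nu).\tag{5}$$

We have $\rho_{Z_iB_i}-\rho_{Z_i}\otimes\rho_{B_i}=\lambda(\rho_{Q_iB_i}-\rho_{Q_i}\otimes\rho_{B_i})$, so Pinsker's inequality gives
$$\|\rho_{Q_iB_i}-\rho_{Q_i}\otimes\rho_{B_i}\|\le\sqrt{\nu/2}.\tag{6}$$
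Likewise, $I(Z_1;Q_2)\le\lambda^2\nu$ gives $\mathbb E\|P_{Q_1|Q_2}-P_{Q_1}\|^2\le\nu/2$. Put $S:=\max|\sigma_1|$. Since $\sigma_2\in\{0,1\}$ and $\mathbb E\sigma_2\le t$, the Cauchy–Schwarz inequality yields
$$|\mathrm{Cov}(\sigma_1,\sigma_2)|\le2S\,\mathbb E\big[\sigma_2\,\|P_{Q_1|Q_2}-P_{Q_1}\|\big]\le S\sqrt{2t\nu}\le\tfrac t4+2S^2\nu.\tag{7}$$

Let $\xi:=\theta/(4L)$, and take $\epsilon\le\xi$ from Lemma 3. Take $\delta$ from Lemma 2 with accuracy $\epsilon/2$. Note that $\|P_X\bar N-u\|\le2\gamma_0+\sqrt{d/2}$. By this and (7), we can choose $\delta_1>0$ and $\gamma_0$ so that $\ell+d+\nu<\delta_1$ implies both the hypotheses of Lemma 2 and $\sqrt{\nu/2}\le\epsilon/2$. Set
$$\kappa:=\max\{(L+1)/\delta_1,\ 2S^2\}.$$

If $\ell+d+\nu\ge\delta_1$, then (5) is immediate. Otherwise, one alternative of Lemma 2 holds.

In alternative (a), condition (i) and (7) give
$$\mathbb Eb\le\mathbb E\sigma-t=\mathbb E\sigma_1\,\mathbb E\sigma_2+\mathrm{Cov}(\sigma_1,\sigma_2)-t\le-\tfrac t2+2S^2\nu,$$
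which implies (5).

In alternative (b), (6) gives $\|\rho_{Q_iB_i}-u\otimes\rho_{B_i}\|\le\epsilon$. By Lemma 3, $P_X$ is within $\xi$ of the law of an $r$-strategy. That strategy has $\Pr(X\in\mathcal P)\ge1-\epsilon/2-\xi\ge1-\theta$. Condition (ii) then gives $\mathbb Eb\le-\theta+2L\xi=-\theta/2$ under $P_X$, which again implies (5).

*Step 2: Bounding the average of $\nu$.* Fix an $r$-encoder, and generate $Z^n$ from $X^n$ memorylessly. For each $j$, condition on $Z^{j-1}=z^{j-1}$ and consider $X(j)$. This gives an $r$-configuration. For $r=\mathrm{NS}$ it is the conditional law. Otherwise it is obtained by applying to $\Psi$ the local Kraus operators
$$\sum_{x_i^n}\sqrt{\Pr(z_i^{j-1}|x_i^n)}\;|x_i^n\rangle\langle x_i^n|$$
and normalizing. The state remains pure, and it remains a product state if $r=\mathrm C$. Write $\langle\cdot\rangle$ for the average over a uniform $j$ and over $Z^{j-1}$.

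For any single-letter input law, let $\tilde X$ be an independent copy of $X$. Convexity of the divergence gives
$$I(X;Z)\le\mathbb E\,D(\Gamma_Q^\lambda\|\Gamma^\lambda_{\tilde Q})\le O(\lambda^2)\Pr(Q\ne\tilde Q).$$
Pinsker's inequality and (R3) give
$$I(X;Y)\ge\tfrac12\mathbb E\|N_X-N_{\tilde X}\|^2\ge\tfrac{g^2}2\Pr(Q\ne\tilde Q).$$
Thus, for small $\lambda$, we have $I(X;Z)\le I(X;Y)$ for every input law. Replace $Y(j)$ by $Z(j)$ one coordinate at a time, applying this inequality conditionally on $M$ and on the other outputs. We obtain $I(X^n;Z^n|M)\le\Delta$.

By (3) and strong subadditivity,
$$I(Z_i^n;B_i)\le I(Z_i^n;B_i|M_i)\le H(Z_i^n|M_i)-H(Z_i^n|X_i^n)=I(X^n;Z_i^n|M)\le\Delta.$$
The chain rule gives $\sum_jI(Z_i(j);B_i|Z_i^{j-1})\le\Delta$. The variables $Z_{-i}^{j-1}$ are produced by an instrument acting on $B_i$. If $B_i'$ denotes the system after that instrument, then
$$I(Z_i(j);B_i'|Z^{j-1})\le I(Z_i(j);B_i'Z_{-i}^{j-1}|Z_i^{j-1})\le I(Z_i(j);B_i|Z_i^{j-1}).$$
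Summing over $i$ and $j$, we conclude that
$$\langle\nu\rangle\le\frac{K\Delta}{n\lambda^2}.\tag{8}$$

*Step 3: Bounding the average of $d$.* We couple $Z$ with $Y$ so that, on $\mathcal F$, it is a degraded version of $Y$. Since $\|N_{x^\circ}-N_{x^\bullet}\|\ge g$, there is a function $\phi$ on $\mathcal Y$ with $|\phi|\le1/g$ that has mean $0$ under $N_{x^\circ}$ and mean $1$ under $N_{x^\bullet}$. Define
$$\Lambda_y:=(1-\phi(y))\Gamma^\lambda_{q^\circ}+\phi(y)\Gamma^\lambda_{q^\bullet},\qquad \Lambda_{x,y}:=\Lambda_y+\Gamma_q^\lambda-\sum_{\tilde y}N_x(\tilde y)\Lambda_{\tilde y}.$$
Both vectors sum to one and have entries $|\mathcal Q|^{-1}+O(\lambda)$. For small $\lambda$ they are distributions, and $D(\Lambda_{x,y}\|\Lambda_y)\le\kappa'\lambda^2$ for a constant $\kappa'$. Moreover, $\Lambda_{x,y}=\Lambda_y$ for $x\in\mathcal F$.

Draw $Z(j)$ from $\Lambda_{X(j),Y(j)}$. Its law given $X(j)$ is $\Gamma^\lambda_{Q(j)}$, so this coupling agrees with Step 2. Let $R(y,z):=P^*(y)\Lambda_y(z)$. By the chain rule and convexity,
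$$D(P_{Y^nZ^n}\|R^{\otimes n})=\Theta+\mathbb E\,D\Big(P_{Z^n|Y^n}\Big\|\prod_j\Lambda_{Y(j)}\Big)\le\Theta+\kappa'\lambda^2n\langle t\rangle.$$
Expanding the same divergence in time order and dropping the terms for $Z(j)$, we also have
$$D(P_{Y^nZ^n}\|R^{\otimes n})\ge\sum_j\mathbb E\,D(P_{Y(j)|Y^{j-1}Z^{j-1}}\|P^*)\ge\sum_j\mathbb E\,D(P_{Y(j)|Z^{j-1}}\|P^*)=n\langle d\rangle.$$
Therefore
$$\langle d\rangle\le\Theta/n+\kappa'\lambda^2\langle t\rangle.\tag{9}$$

*Step 4: Conclusion.* Fix $\lambda$ small enough for Steps 2 and 3 and such that $\kappa\kappa'\lambda^2\le\theta/2$. This is possible because $\kappa$ does not depend on $\lambda$. Averaging (5) and using (8) and (9) gives
$$\langle\mathbb Eb\rangle\le\kappa\Big(\langle\ell\rangle+\frac\Theta n+\frac{K\Delta}{n\lambda^2}\Big).$$
Decrease $\gamma_0$ so that $\gamma_0(\kappa+L)\le U/4$ and $\gamma_0\kappa K\le\lambda^2$. Then (2) and (4) give
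$$\frac1nI(M;Y^n)\le C+\gamma\langle\mathbb Eb\rangle-\Big(\frac U4-\gamma L\Big)\langle\ell\rangle-\frac{\Delta+\Theta}n\le C.$$
The bound follows from (1). The answer sets affected the constants only through the no-signaling case of Lemma 3. ∎

#### 2) Achievability

We first record the code of [1], extended by continuity to the case where the supremum is not attained.

**Proposition 3.** If $p_w^r(G)=1$, then every $G$-game channel has $\mathcal C_s^r=U$, both as an IC and as a MAC.

*Proof.* At each channel use, play an independent copy of a strategy that wins with probability at least $1-\epsilon$. This induces a memoryless IC with inputs $Q_i$. Uniform random codebooks, with interference treated as noise, achieve the sum rate $\sum_iI(Q_i;Y_i)$. This tends to $U$ as $\epsilon\to0$. ∎

*Proof of Theorem 2.* Choose a losing input $x^\circ$ and an adjacent input $x^\bullet$, taking both to be losing if possible. Use the reference channel with $\mathcal P=\mathcal W$. Set $b=0$ on $\mathcal F$ and $b=\sigma-1$ elsewhere, and fix $0<\theta<1-p_w^r(G)$. Condition (i) of Proposition 2 holds, and condition (ii) is vacuous. We perturb $\bar N$ in at most two losing rows.

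*The channel.* Let $v(q):=\sigma(q)-3/2$, except that $v(q^\bullet):=0$ in Case B. Since $\sigma(q^\bullet)=0$, the uniform average $\bar v$ is at least $1/2$ in both cases. Let $w$ solve
$$\sum_y\Gamma_q(y)w(y)=v(q)-\bar v\qquad(q\in\mathcal Q).$$
Averaging over $q$ shows that $\mathbb E_uw=0$. For small $\gamma>0$, put $T:=(1-\gamma w)u$ and $P^*:=T\times u$. Then
$$D(\Gamma_q\times u\|P^*)=U+\gamma(v(q)-\bar v)+O(\gamma^2),\qquad D(P^*\|u)=O(\gamma^2).\tag{10}$$

Keep $N_x=\bar N_x$ on $\mathcal P\cup\mathcal L$. In Case A, set $N_{x^\bullet}:=T\times\Gamma_{q^\bullet}^{\eta'}$, where $\Phi(\eta')=U-\gamma\bar v$. In both cases,
$$C:=D(N_{x^\bullet}\|P^*)=U-\gamma\bar v+O(\gamma^2).\tag{11}$$
Finally, set
$$N_{x^\circ}:=(1+s_\gamma)P^*-s_\gamma N_{x^\bullet},$$
where $s_\gamma$ is chosen so that $D(N_{x^\circ}\|P^*)=C$. By continuity and the strict monotonicity in the proof of Lemma 1, such an $s_\gamma$ exists for small $\gamma$ and tends to $s$. Thus $N\to\bar N$ as $\gamma\to0$.

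*It is a $G$-game channel.* The winning rows are products of uniform noise subchannels, with an independent uniform symbol appended at receiver 1. These subchannels are weakly symmetric and have linearly independent rows. It remains to check that $D(N_x\|u)<U$ for losing $x$. On $\mathcal L$ this follows from (R1).

With $\pi_\gamma:=1/(1+s_\gamma)$, we have $P^*=\pi_\gamma N_{x^\circ}+(1-\pi_\gamma)N_{x^\bullet}$. Hence, for small $\gamma$,
$$\pi_\gamma D(N_{x^\circ}\|u)+(1-\pi_\gamma)D(N_{x^\bullet}\|u)=C+D(P^*\|u)<U.$$
In Case A, $D(N_{x^\bullet}\|u)=C+D(P^*\|u)$, so both divergences are below $U$. In Case B, $x^\bullet$ wins and has divergence $U$, so $D(N_{x^\circ}\|u)<U$.

*Its sum capacity.* On $\mathcal F$, (4) holds with equality. On $\mathcal P\setminus\mathcal F$, equations (10) and (11) give
$$D(N_x\|P^*)=C+\gamma\big(b(x)-\tfrac12\big)+O(\gamma^2).$$
On $\mathcal L$, the divergence is at most $U/2+O(\gamma)$. For small $\gamma$, (4) therefore holds, strictly off $\mathcal F$. Proposition 2 gives $\mathcal C_s^r\le C<U$.

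Without cooperation, transmitters $2,\dots,K$ can send the constant inputs $x_i^\circ$ while transmitter 1 uses $x_1^\circ$ and $x_1^\bullet$ with probabilities $\pi_\gamma$ and $1-\pi_\gamma$. This achieves $C$ on the MAC. In Case A, both rows are products with first factor $T$. Receiver 1 then achieves $C$ from $Y''$ alone, which settles the IC.

*Nearby MACs.* In Case A, let $\tilde N$ be close to $N$. Replace $C$ and $P^*$ by the capacity $\tilde C$ and the optimal output distribution of the two-row channel $\{\tilde N_{x^\circ},\tilde N_{x^\bullet}\}$. These depend continuously on $\tilde N$ and equal $C$ and $P^*$ at $N$. The optimality conditions give (4) on $\mathcal F$, and the strict inequalities persist elsewhere. Thus $\mathcal C_s^r(\tilde N)\le\tilde C$, and transmitter 1 alone achieves $\tilde C$ on the MAC. ∎

*Proof of Theorem 1.* If $p_w^r<1=p_w^{r'}$, Propositions 1 and 3 give $\mathcal C_s^r<U=\mathcal C_s^{r'}$.

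If $p_w^r=1$, both sum capacities equal $U$ on every $G$-game channel. Such a channel exists: use the rows $\Gamma_q$ on winning inputs and $u$ on losing inputs. If $p_w^{r'}<1$, Theorem 2 gives a channel with $\mathcal C_s^{\mathrm C}=\mathcal C_s^r=\mathcal C_s^{r'}$.

For the last IC claim, let $K=2$ with at least two answers per player, and suppose that no two losing inputs are adjacent. The losing pairs then form a matching on $\mathcal X_1\sqcup\mathcal X_2$. Keep two answers for each question and join them by an edge, which gives a second matching. The union of two matchings is bipartite. A color class selects one answer per question and contains no losing pair, so $p_w^{\mathrm C}=1$. Consequently, $p_w^{r'}<1$ implies that adjacent losing inputs exist. ∎

### C. Two consequences

For a box $P=P_{A|Q}\in\mathcal E^{\mathrm{NS}}$, let $\mathcal C_s^P$ be the sum capacity when each code may use finitely many independent copies of $P$ with arbitrary local processing.

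**Theorem 3.** Let $P$ be a no-signaling box with at least two questions per party, and let $r\in\{\mathrm C,\mathrm Q\}$. Then $P$ lies outside the closure of $\mathcal E^r$ if and only if some channel satisfies
$$\mathcal C_s^{\mathrm C}=\mathcal C_s^r<\mathcal C_s^P.$$
This holds both for ICs and for MACs.

*Proof.* Suppose that $P$ lies in the closure. Replacing each copy by a close element of $\mathcal E^r$ changes the error probability of a code arbitrarily little. Hence $\mathcal C_s^P\le\mathcal C_s^r$.

Otherwise, since the closure is convex and compact, there are $\beta:\mathcal Q\times\mathcal A\to[-1,1]$ and $\theta_0>0$ such that $\mathbb E\beta>0$ under $P$ and $\mathbb E\beta\le-\theta_0$ under every $r$-strategy. Give each player two new answers. Let $\mathcal P$ consist of the inputs that use only old answers, and let $x^\circ,x^\bullet$ be adjacent inputs that use only new ones. This is Case A.

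Set $b=\sigma-2+\beta$ on $\mathcal P$, $b=0$ on $\mathcal F$, and $b=\sigma-1$ on $\mathcal L$. Condition (i) of Proposition 2 holds. For (ii), consider a strategy with $\Pr(X\in\mathcal P)\ge1-\theta$. Replacing new answers locally by old ones changes its law by at most $\theta$. Since $\mathbb E_u\sigma=2$, we get $\mathbb Eb\le-\theta_0+2L\theta$, which is at most $-\theta$ for small $\theta$.

Let $N_x=\bar N_x$ off $\mathcal P$. On $\mathcal P$, let $N_x=\Gamma_q^{\eta(x)}\times u$, where $\Phi(\eta(x))=U+\gamma b(x)$. For small $\gamma$, Proposition 2 applies with $P^*=u$ and $C=U$. By (R1) and (R2), transmitter 1 achieves $U$ through $Y''$. Hence $\mathcal C_s^{\mathrm C}=\mathcal C_s^r=U$.

Now use one copy of $P$ per channel use, with uniform questions. For small $\gamma$,
$$\bar\eta:=\mathbb E\eta(X)=\eta+\gamma\,\mathbb E\beta/\Phi'(\eta)+O(\gamma^2)>\eta.$$
We have $\Pr(Y_i'=Q_i)=\bar\eta+(1-\bar\eta)/m_i$. Fano's inequality then shows that the achievable sum rate $\sum_iI(Q_i;Y_i')$ is at least $\Phi(\bar\eta)>U$. ∎

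In particular, every box beyond Tsirelson's bound increases the sum capacity of some channel on which unlimited entanglement does not.

For the second consequence, we use the following theorem of Natarajan and Zhang [16], which strengthens $\mathsf{MIP}^*=\mathsf{RE}$ [17]. *There are a constant $m$ and a computable map from Turing machines to two-player games, each with its own question distribution and at most $m$ questions per player, such that the entangled value is $1$ if the machine halts and at most $1/2$ otherwise.*

**Theorem 4.** There are fixed output alphabets and constants $0<C<U$ for which the following problem is undecidable, both for ICs and for MACs. The input is a two-transmitter game channel with rational transition probabilities, promised to satisfy $\mathcal C_s^{\mathrm C}=C$ and $\mathcal C_s^{\mathrm Q}\in\{C,U\}$. The task is to decide whether $\mathcal C_s^{\mathrm Q}>\mathcal C_s^{\mathrm C}$.

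*Proof.* Given a machine, take the game above. Pad both question sets to size $m$, and declare every question pair that is never asked to be winning. Under uniform questions, the entangled value is $1$ if the machine halts and at most $1-1/(2m^2)$ otherwise.

Let $G$ require the players to win both this game and an independent magic square game. The entangled value is unchanged, and $p_w^{\mathrm C}(G)\le8/9$. Magic square answers of the wrong parity always lose. So $G$ has adjacent losing inputs with a fixed question pair $q^\circ=q^\bullet$.

Apply the construction of Theorem 2 with a fixed $\theta<\min\{1/9,1/(2m^2)\}$. By the last sentence of Proposition 2, one value of $\gamma$ serves for all machines. The rows therefore come from one finite table, indexed by the question pair and by the line of Definition 2.

Only the two special rows can be irrational. Replace their common first factor $T$ and their second factors by close rational distributions, once for all machines. The result is still a $G$-game channel, and the argument for nearby MACs applies to it. Let $C<U$ be the capacity of the two special rows. Receiver 1 still achieves it from $Y''$.

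Proposition 2 with $r=\mathrm C$ now gives $\mathcal C_s^{\mathrm C}=C$ for every machine. If the machine does not halt, the same proposition gives $\mathcal C_s^{\mathrm Q}=C$. If it halts, Proposition 3 gives $\mathcal C_s^{\mathrm Q}=U$. The channel is computable from the machine, so the halting problem reduces to the stated problem. ∎

## IV. Conclusion and Discussion

For games with at least two questions per player, pseudo-telepathy is exactly the condition under which a nonlocal resource increases the sum capacity of every game MAC. A winning probability above the classical one is not enough, however close it is to one. The same converse shows that channels with no quantum advantage detect every box outside the closure of the quantum set. It also shows that no decidable criterion describes the channels with a quantum advantage.

Our results have two limitations. First, for ICs we have not proved necessity when no two losing inputs are adjacent and either $K\ge3$ or some player has a single answer. In that case our classical code needs the outputs of all receivers. Second, the constant $\gamma_0$ comes from a compactness argument, so the gaps in Example 1 and Theorems 3 and 4 are positive but not explicit. It would be interesting to determine how large the no-signaling gain can be on a channel where the quantum gain is exactly zero.
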